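# The price of partial pre-processing: variance lower bounds for the simulation of highly reliable Markovian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-ZVA estimates a rare hitting probability in a Markov chain with vanishing relative error, after inspecting all $N$ states that are asymptotically no harder to reach than the goal. We study what is lost by inspecting only $M=\alpha N$ states. We consider chains without high-probability cycles whose dominant paths pass through at most $\ell$ states, and arbitrary unbiased estimators that learn the chain by asking for outgoing transitions. In the limit where the rarity parameter $\epsilon$ tends to zero, the best worst-case relative second moment is $(1+o(1))\alpha^{-\ell}$, provided that $\ell^2=o(M)$. Discarding states at random attains it. If each state has at most $D$ successors besides the regeneration state, and $\log N\ll\ell\ll N$, the growth remains exponential in $\ell$, with a base between $D/(1+(D-1)\alpha)$ and $\min(D,1/\alpha)$. Omitting any fixed fraction of the pre-processing therefore has an exponential worst-case cost, even for $D=2$. We also give weaker lower bounds when all failure probabilities equal $\epsilon$ or $\epsilon^2$, and show that the cost is much smaller for balanced $k$-out-of-$n$ systems with few component types.

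## 1. Introduction

The failure probability of a highly reliable system is hard to obtain. The Markov model is usually too large to solve, and failure is too rare to be seen in a plain simulation. The Path-ZVA method of Reijsbergen, de Boer, Scheinhardt and Juneja [2018] divides the work. A shortest-path search first explores the set $\Lambda$ of states that are asymptotically at least as easy to reach as system failure. Its output defines an importance sampling measure whose relative error vanishes with the rarity parameter $\epsilon$. As those authors note, $\Lambda$ may itself be too large when the system has much redundancy.

In this paper we ask whether the search can be cut short. Suppose that $\Lambda$ has $N$ states, and that pre-processing and one simulation run may together inspect $M=\alpha N$ states. Hiding one important transition among the $N$ states suggests a loss of a factor $1/\alpha$ in the second moment. We show that this loss can be forced at every step of a dominant path.

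Let $\ell\le M$ bound the number of intermediate states on a dominant path. Let $V$ be the smallest worst-case relative second moment of an unbiased estimator as $\epsilon\downarrow0$, over chains without high-probability cycles. Estimators learn the chain through the outgoing transitions of the states they inspect, and are otherwise unrestricted. We obtain the following results.

1. *General chains.* If $\ell^2=o(M)$, then $V=(1+o(1))\alpha^{-\ell}$. Asymptotically, no rule for selecting states has a better worst case than discarding them at random.
2. *Bounded branching.* With at most $D$ successors besides the regeneration state, and $\log N\ll\ell\ll N$,
$$\frac{D}{1+(D-1)\alpha}-o(1)\;\le\;V^{1/\ell}\;\le\;\min\Big(D,\frac1\alpha\Big)+o(1).$$
For $\alpha\to0$ both sides tend to $D$, which is achieved without any pre-processing.
3. *Unit pre-factors.* In the same regime, with all failure probabilities equal to $\epsilon$ or $\epsilon^2$, we still have $\ln V=\Omega(\ell/\log N)$ for every fixed $\alpha<1$.
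4. *Few component types.* For balanced $k$-out-of-$n$ systems with a fixed number $c\ge2$ of component types and state-dependent failure rates, $\ln V=\Theta(\alpha^{-1/(c-1)})$ for small $\alpha$, whatever the redundancy.

The first two lower bounds come from one example. Its most likely path is determined backwards from the goal, by solving a best-choice problem in every layer of states. The layers are connected by Pólya urns. As a result, the chance that the best transition seen so far is the best overall has a bound that depends only on how many states were inspected. This is what makes adaptivity useless against the bound.

Section 2 sets up the model and reviews earlier work. Section 3 gives the estimators behind the upper bounds, and Section 4 the example and the main theorems. Sections 5 and 6 treat unit pre-factors and $k$-out-of-$n$ systems, and Section 7 concludes.

## 2. Model & Preliminaries

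### 2.1 Model setting

We use the highly reliable Markovian systems (HRMSs) of Reijsbergen et al. [2018]. These are discrete-time Markov chains with an initial state $s$, an absorbing goal state $g$ and an absorbing regeneration state $t$. We call all other states *inner* states. Every non-zero transition probability satisfies $p_{xz}/\epsilon^{r_{xz}}\to\lambda_{xz}\in(0,\infty)$ as $\epsilon\downarrow0$. The integer $r_{xz}\ge0$ is the *order* of the transition and $\lambda_{xz}$ is its *pre-factor*. The order of a path is the sum of the orders of its transitions.

We assume throughout that each state has finitely many successors, that $g$ is reachable, and that absorption occurs with probability one. We also assume that there are no *high-probability cycles*, meaning cycles of order zero other than the loops at $g$ and $t$.

A path from $s$ is *successful* if it ends at its first visit to $g$. We write $\mathbb P(\omega)$ for the probability of a path $\omega$. The quantity of interest is the total probability $\pi$ of the successful paths. Let $d(x,z)$ be the least order of a path from $x$ to $z$, and put
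$$\Lambda=\{x: d(s,x)\le d(s,g)\}.$$
The successful paths of order $d(s,g)$ are *dominant* and form the set $\Delta$. They stay in $\Lambda$. They repeat no state, since removing a cycle would lower the order.

Let $\mathcal C(N,\ell,D)$ be the class of chains in which

- $\Lambda$ contains at most $N$ inner states,
- every dominant path contains at most $\ell$ inner states, and
- every state has at most $D$ successors other than $t$.

Here $2\le D\le\infty$.

### 2.2 Simulation with a budget

To *inspect* a state is to obtain its *row*: its successors, with their probabilities and orders, and whether they equal $g$ or $t$. This is the model interface that Path-ZVA uses.

An *estimator* is a randomised algorithm that is given $\epsilon$ and the class of chains. It adaptively inspects states of its choice, and returns a real number $X$. Let $I$ be the set of inner states that it inspects. The estimator has *budget* $M$ on a class $\mathcal C$ if, for every chain in $\mathcal C$,
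$$\mathbb EX=\pi\ \text{ for all small }\epsilon,\qquad\text{and}\qquad\lim_{\epsilon\downarrow0}\Pr(|I|>M)=0 .$$
We study
$$V(\mathcal C,M)=\inf_X\ \sup_{P\in\mathcal C}\ \limsup_{\epsilon\downarrow0}\frac{\mathbb EX^2}{\pi^2},\tag{1}$$
where the infimum is over estimators with budget $M$. On a given chain, Bounded Relative Error (BRE) means that the limit superior is finite, and Vanishing Relative Error (VRE) means that it equals $1$. We abbreviate $V_D=V(\mathcal C(N,\ell,D),M)$ and assume $1\le\ell\le M\le N$.

We need one published result, which is contained in the VRE theorem of Reijsbergen et al. [2018, Section 4] and its proof. Under our assumptions, if $\Lambda$ is finite, the output $X_0$ of one run of Path-ZVA (version ZVA-$\Delta$) satisfies
$$\mathbb EX_0=\pi,\qquad\operatorname{Var}X_0=O(\epsilon)\,\pi^2,\qquad\text{and also}\qquad\pi=(1+O(\epsilon))\,\mathbb P(\Delta).\tag{2}$$
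Such a run follows a dominant path with probability tending to one. Path-ZVA thus has budget $N$, and $V_D=1$ when $M=N$.

More generally, suppose that a method pre-processes $M_0$ states and then makes conditionally independent unbiased runs, each inspecting at most $M_1$ further states. The pre-processing and one run form an estimator with budget $M_0+M_1$. In the worst case, relative error $\eta$ then requires at least $(V-1)/\eta^2$ runs. A run may use importance sampling, splitting or look-ahead.

The budget counts distinct states, not memory, so a method that learns across runs is charged for all the states it has seen. The budget is also not an average: running Path-ZVA with probability $\alpha$ does not help when $\Lambda$ is too large to explore.

The limit $\epsilon\downarrow0$ in (1) is always taken first. Some results then concern the regime
$$\ell\to\infty,\qquad\ell/N\to0,\qquad(\log N)/\ell\to0,\qquad M/N\to\alpha\in[0,1],\tag{3}$$
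which includes $N=\ell^c$ for every fixed $c>1$.

**Table I.** List of symbols.

| Symbol | Meaning |
|---|---|
| $\pi$ | probability of reaching $g$ from $s$ |
| $\Lambda,\ \Delta$ | relevant states, dominant paths |
| $N,\ \ell,\ D$ | bounds on the size of $\Lambda$, the path length and the branching |
| $I,\ M$ | inspected inner states, budget |
| $V,\ V_D$ | optimal worst-case relative second moment |

### 2.3 Related work

The closest work is that of Reijsbergen et al. [2018], which covers the case $M=N$. Balanced failure biasing [Shahabuddin 1994] gives BRE without pre-processing, and Juneja and Shahabuddin [2001] adapt failure biasing to high-probability cycles. L'Ecuyer and Tuffin [2011] give conditions under which zero variance approximation has VRE. Carrasco [1992] and Reijsbergen et al. [2013] derive distances to the goal from a model description, without enumerating states. Guarantees of BRE and VRE concern a fixed model. We bound the BRE constant in terms of the size of the model and the budget.

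Knuth [1975] and Chen [1992] give unbiased estimators of sums over trees. Rote [2026] unifies such methods and extends them to weighted path sums in acyclic graphs, which is the form that $\pi$ takes in our examples.

Query lower bounds are known for estimating tree sizes [Stockmeyer 1985] and discounted random-walk probabilities [Bertram et al. 2025]. They give the number of queries needed for a prescribed accuracy, whereas we ask how large the variance becomes with fewer. Du et al. [2020] prove a lower bound for a specific particle filter, and Golowich et al. [2026] for particle methods without look-ahead. We know of no earlier exponential variance bound for arbitrary unbiased estimators that may inspect most of the state space.

We borrow several tools. Lemma 1 combines the weighting of Horvitz and Thompson [1952] with a randomised bias correction in the spirit of Rhee and Glynn [2015]. Lemma 4 is the Pareto construction for the game of googol [Ferguson 1989; see also Gnedin 1994]. Lemma 5 is a finite counterpart of the known simplicity of best-choice problems with a geometric number of candidates [Bruss and Rogers 1991]. Restricting a dynamic program to subsets that jointly cover all paths, as in Section 6, is familiar from Koivisto and Parviainen [2010].

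## 3. Thinning the Pre-processing Step

In this section we prove the upper bounds. We first show that it suffices to sample dominant paths with known inclusion probabilities, and then describe two samplers.

### 3.1 From sampled paths to an unbiased estimator

A *path sampler* is a randomised procedure that inspects at most $M$ inner states. It uses only successors and orders, and has finitely many possible executions on each chain. It returns a finite set $S$ of successful paths whose inner states it has inspected. Each returned path comes with a number $q(\omega)\ge q_0>0$ that depends only on $\omega$ and the chain's graph and orders. We require that $\Pr(\omega\in S)=q(\omega)\ge q_0$ for every dominant path $\omega$.

**Lemma 1.** *If a class $\mathcal C$ of chains with finite $\Lambda$ has a path sampler, then $V(\mathcal C,M)\le1/q_0$.*

*Proof.* Let $Y=\sum_{\omega\in S}\mathbb P(\omega)/q(\omega)$ and $\mu=\mathbb EY$. Only finitely many paths can be returned, and the non-dominant ones have probability $O(\epsilon)\pi$. Hence $\mu=(1+O(\epsilon))\pi$ by (2). Since $0\le Y\le\pi/q_0$, we have $\mathbb EY^2\le\pi\mu/q_0$.

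To remove the bias, let $\chi$ be a Bernoulli variable with mean $\sqrt\epsilon$, and let $X_0$ be as in (2), with $Y$, $\chi$ and $X_0$ independent. Return
$$X=Y+\chi\,\epsilon^{-1/2}(X_0-\mu).$$
We compute $X_0$ and $\mu$ only when $\chi=1$, the latter by going through all executions of the sampler. Then $\mathbb EX=\pi$ and $\Pr(|I|>M)\le\sqrt\epsilon$. By (2), the correction has second moment $O(\sqrt\epsilon)\pi^2$, so it does not affect the limit in (1). ∎

### 3.2 Two path samplers

The first sampler is Dijkstra's algorithm, as in the forward phase of Path-ZVA, with some states discarded unread.

**Algorithm 1.** Thinned forward phase.

1. Draw a uniformly random $M$-element subset $J$ of $\{1,\dots,N\}$.
2. Inspect $s$, and give its successors their tentative distances.
3. For $i=1,\dots,N$:
   - Select a not yet selected inner state $x$ of least finite tentative distance, breaking ties by a fixed rule. Leave the loop if there is none.
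   - If $i\in J$, inspect $x$ and update the tentative distances of its successors. Otherwise discard $x$.
4. Return all successful paths with at most $\ell+1$ transitions whose inner states were inspected. For a path with $k+1$ transitions, put $q(\omega)=\binom Mk\big/\binom Nk$.

The paths need not be listed, as $Y$ can be computed with $\ell+1$ matrix-vector products.

The second sampler is Knuth's walk, which is closely related to balanced failure biasing. Starting in $s$, it moves to a uniformly chosen inner successor, and stops after $\ell$ moves or when there is no such successor. It returns every path that consists of an initial segment of the walk followed by a transition to $g$.

**Lemma 2.** $V_D\le\min\big\{D^\ell,\ \binom N\ell\big/\binom M\ell\big\}$.

*Proof.* For the walk, let $q(\omega)$ be the product of the probabilities of the required choices. It is at least $D^{-\ell}$, so Lemma 1 gives the first bound.

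For Algorithm 1, consider the initial period in which the selected states have tentative distance at most $d(s,g)$. These states belong to $\Lambda$. As $\Lambda$ has at most $N$ inner states, the period ends only when no unselected inner state has such a distance.

Pad the inner states of $\Lambda$ to a set of size $N$, and let $J'$ be a uniformly random $M$-element subset of that set. Testing distinct, adaptively chosen states for membership in $J'$ is sampling without replacement. During the initial period we may therefore replace the test $i\in J$ by $x\in J'$.

Let a dominant path have inner states $x_1,\dots,x_k$. If $x_1,\dots,x_{j-1}\in J'$, then the usual invariant of Dijkstra's algorithm shows that $x_j$ is selected during the initial period, at distance $d(s,x_j)$. So the path is returned exactly when all $x_j$ lie in $J'$. This has probability $\binom Mk/\binom Nk\ge\binom M\ell/\binom N\ell$, and Lemma 1 applies. ∎

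## 4. Asymptotic Performance of the Best Estimator

We now turn to lower bounds. Lemma 3 reduces them to a search problem, and Lemmas 4 and 5 supply the ingredients of the example. The main theorems follow.

All our examples are finite and acyclic, apart from the loops at $g$ and $t$. We specify only their *failures*, meaning the transitions that do not lead to $t$. The remaining probability goes to $t$.

To *damp* a state $x$ by $\eta$ is to multiply its failure probabilities by $\eta$. Let $\pi_x$ be the total probability of the successful paths that avoid $x$. Damping $x$ changes $\pi$ into $\pi_x+\eta(\pi-\pi_x)$.

**Lemma 3.** *Let the inner states of a fixed finite state space carry random labels $\xi=(\xi_x)$, and let $Z=Z(\xi)$ be a set of inner states. For $K=1,2,\dots$, let $P_K\in\mathcal C$ be an acyclic chain, defined for $\epsilon$ below a non-random threshold. Assume that its row at $s$ is non-random and that its row at each inner state $x$ is determined by $\xi_x$. Suppose that:*

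*(a) every procedure that adaptively reads at most $M$ labels reads those of all states of $Z$ with probability at most $p$;*

*(b) almost surely, for each $x\in Z$, the number $\kappa_x=\limsup_{\epsilon\downarrow0}\pi_x/\pi$ tends to $0$ as $K\to\infty$;*

*(c) for each $x\in Z$, the class $\mathcal C$ contains $P_K$ with $x$ damped by $\epsilon$, or contains it with $x$ damped by every constant $\eta\in(0,1)$.*

*Then $V(\mathcal C,M)\ge1/p$. Condition (a) holds if, for every fixed set $A$ of at most $M$ inner states,*
$$\Pr(Z\subseteq A\mid\xi_A)\le p\quad\text{almost surely, where }\xi_A=(\xi_x)_{x\in A}.\tag{4}$$

*Proof.* Take an estimator with budget $M$ for which the supremum in (1) is $v<\infty$. Fix $\xi$ and $K$.

An execution that does not inspect $x$ is unchanged when $x$ is damped. Applying the Cauchy–Schwarz inequality on the damped chain gives, for $x\in Z$,
$$\mathbb E\big[|X|;\,x\notin I\big]\le(\sqrt v+o(1))(\pi_x+\eta\pi).$$
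By (c), it follows that $\limsup_{\epsilon\downarrow0}\mathbb E[|X|;x\notin I]/\pi\le\sqrt v\,\kappa_x$. The same inequality gives $\mathbb E[|X|;|I|>M]=o(\pi)$.

The remaining executions form the event $F=\{Z\subseteq I,\ |I|\le M\}$, and $\mathbb E[|X|;F]\le(\mathbb EX^2\cdot\Pr(F))^{1/2}$. Since $\mathbb EX=\pi$, these three bounds give
$$\liminf_{\epsilon\downarrow0}\Pr(F\mid\xi)\ \ge\ \Big(v^{-1/2}-\sum_{x\in Z}\kappa_x\Big)_+^2 .$$

For fixed $\epsilon$, the estimator stopped before it exceeds its budget is a procedure as in (a). The average of $\Pr(F\mid\xi)$ over $\xi$ is therefore at most $p$. By Fatou's lemma, the right-hand side also has mean at most $p$. Letting $K\to\infty$, (b) and bounded convergence give $1/v\le p$.

Finally, assume (4) and fix the random seed of a procedure. The event that the set of states it reads equals $A$ depends only on $\xi_A$. Multiplying (4) by the indicator of this event, taking expectations and summing over $A$ gives (a). ∎

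The next lemma provides numbers whose values give almost no clue as to whether the largest has been seen.

**Lemma 4.** *For every $a>0$ there is an exchangeable sequence $u_1,u_2,\dots$ of almost surely distinct numbers in $(0,1)$ such that, for $1\le k\le m$,*
$$\Pr\Big(\max_{i\le m}u_i=\max_{i\le k}u_i\ \Big|\ u_1,\dots,u_k\Big)\le(1+a)\frac km .$$

*Proof.* Let $\tau$ have density $a\tau^{-a-1}$ on $[1,\infty)$. Given $\tau$, let $U_1,U_2,\dots$ be independent and uniform on $(0,\tau)$, and put $u_i=U_i/(1+U_i)$.

Let $b=\max(1,U_1,\dots,U_k)$. Given the first $k$ values, $\tau$ has density proportional to $\tau^{-a-k-1}$ on $[b,\infty)$. The probability in question is at most the conditional mean of $(b/\tau)^{m-k}$. This mean equals $(a+k)/(a+m)\le(1+a)k/m$. ∎

In a Pólya urn, each step draws a uniformly random ball and returns it together with a new ball of the same colour.

**Lemma 5.** *Let a Pólya urn contain $T_0\ge2$ balls, of which $k+1$ have colour $y$. Run it until it contains $T_1$ balls, and let $U$ be the number of added balls of colour $y$. Put $\varphi=k/(k+U)$ if $k\ge1$, and $\varphi=\mathbf 1\{U=0\}$ if $k=0$. Then, whatever the value of $k$,*
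$$\mathbb E\varphi=\frac{T_0-1}{T_1-1}\le\frac{T_0}{T_1}.$$

*Proof.* Suppose that the urn has $T$ balls, of which $j+1\ge2$ have colour $y$. After one step, the expected value of $1/j$ is
$$\frac{j+1}{T}\cdot\frac1{j+1}+\Big(1-\frac{j+1}{T}\Big)\frac1j=\frac{T-1}{T}\cdot\frac1j .$$
If there is only one ball of colour $y$, the probability that it is not drawn is also $(T-1)/T$. In both cases $\mathbb E\varphi=\prod_{T=T_0}^{T_1-1}(T-1)/T$, and the product telescopes. ∎

**Theorem 1.** *Let $1\le\ell\le M\le N$ and $W=\lfloor N/\ell\rfloor\ge2$.*

*(i) If $2\le D<\infty$ and $n=\ell+1-\lceil\log_DW\rceil\ge1$, then*
$$\Big(\frac1D+\Big(1-\frac1D\Big)\frac{M}{nW}\Big)^{-n}\ \le\ V_D\ \le\ \min\Big\{D^\ell,\ \binom N\ell\Big/\binom M\ell\Big\}.$$

*(ii) Without a bound on the branching,*
$$\Big(\frac{\ell W}{M}\Big)^{\ell}\ \le\ V_\infty\ \le\ \binom N\ell\Big/\binom M\ell .$$

*Proof.* The upper bounds are Lemma 2. The lower bound in (ii) follows from (i) as $D\to\infty$, because $V_\infty\ge V_D$ and $n=\ell$ once $D\ge W$. It remains to prove the lower bound in (i). Fix $a>0$.

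*The example.* Take layers $L_1,\dots,L_n$ of $W$ states each, and let $h=\lceil\log_DW\rceil$. Join $s$ to $L_1$ by a fixed tree with branching at most $D$. It has $\lceil W/D^{h-i}\rceil$ states at depth $i$, and its leaves, at depth $h$, form $L_1$. Each tree transition has probability $\epsilon$.

For $j<n$, every state of $L_j$ has $D$ arcs into $L_{j+1}$:

- One is a *straight* arc. The straight arcs form a fixed bijection from $L_j$ to $L_{j+1}$.
- The other $D-1$ are *free* arcs. The heads of the $(D-1)W$ free arcs of the layer are the successive draws of a Pólya urn that starts with one ball for each state of $L_{j+1}$.

The urns of different layers are independent. Every state of $L_n$ has a single free arc, which leads to $g$.

Each arc $e$ gets a *mark* $u_e$. Straight arcs have mark $0$. Given the heads, the free arcs entering one state receive marks from the sequence of Lemma 4, independently for different states. The label $\xi_x$ consists of the heads and marks of the arcs leaving $x$.

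In $P_K$, an arc $e$ leaving $L_j$ has probability
$$\epsilon\,\exp(K^ju_e).$$
Parallel arcs are merged by adding their probabilities. Every successful path has $h-1+n=\ell$ inner states, and there are at most $\ell W\le N$ inner states in all. So $P_K\in\mathcal C(N,\ell,D)$. This remains true after damping by a constant, which gives condition (c) of Lemma 3.

*The most likely path.* Put $z_{n+1}=g$. For $j=n,\dots,1$, let $e_j$ be the arc with the largest mark among those entering $z_{j+1}$, and let $z_j\in L_j$ be its tail. Let $Z=\{z_1,\dots,z_n\}$.

Consider any other sequence of arcs from $L_1$ to $g$, and the last position $j$ at which it differs from $(e_1,\dots,e_n)$. Its arc in that position enters $z_{j+1}$, and so has a strictly smaller mark than $e_j$. The logarithm of the ratio of the two path probabilities is thus a polynomial in $K$ of degree $j$ with a negative leading coefficient. Hence the ratio tends to zero. There are finitely many such sequences, so (b) holds.

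*The search problem.* Fix $A$ with $|A|\le M$, put $m_j=|A\cap L_j|$, and condition on $\xi_A$. We may assume $m_n\ge1$, since otherwise $Z\not\subseteq A$. Call a free arc *seen* if its tail lies in $A$.

Define a candidate path backwards from $y_{n+1}=g$. Let $f_j$ be the seen arc into $y_{j+1}$ with the largest mark. If there is no seen arc into $y_{j+1}$, let $f_j$ be the straight arc. Let $y_j$ be the tail of $f_j$. The candidate is determined by $\xi_A$.

Let $G_j$ be the event that $f_j$ has the largest mark of all arcs entering $y_{j+1}$. We claim that $Z\subseteq A$ implies every $G_j$. Suppose that $z_{j+1}=y_{j+1}$ and $z_j\in A$. If $e_j$ is free, then it is seen. If it is straight, then no free arc enters $y_{j+1}$. Either way $e_j=f_j$ and $z_j=y_j$, so the claim follows by backward induction.

The labels of different layers are independent. Hence the events $G_j$ are conditionally independent given $\xi_A$.

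Fix $j<n$. Let $k$ and $U$ be the numbers of seen and unseen free arcs entering $y_{j+1}$. Given $\xi_A$ and all heads, $G_j$ has probability at most $(1+a)\varphi$, with $\varphi$ as in Lemma 5. For $k\ge1$ this is Lemma 4, and for $k=0$ the event $G_j$ is $\{U=0\}$.

By exchangeability, the law of the seen marks given all heads depends only on the seen heads. These marks therefore carry no further information about $U$. The urn draws are exchangeable too, so we may take the seen arcs to have been drawn first. After those draws the urn has $T_0=W+(D-1)m_j$ balls, of which $k+1$ have colour $y_{j+1}$. It ends with $T_1=DW$ balls. Lemma 5 gives
$$\Pr(G_j\mid\xi_A)\le(1+a)\Big(\frac1D+\Big(1-\frac1D\Big)\frac{m_j}W\Big).\tag{5}$$
For $j=n$, Lemma 4 gives the bound $(1+a)m_n/W$, which also implies (5).

Multiply (5) over $j$, and use $\sum_jm_j\le M$ with the inequality of arithmetic and geometric means. This gives (4) with
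$$p=(1+a)^n\Big(\frac1D+\Big(1-\frac1D\Big)\frac M{nW}\Big)^n .$$
Apply Lemma 3 and let $a\downarrow0$. ∎

**Theorem 2.** *(i) If $\ell^2/M\to0$, then $V_\infty=(1+o(1))\,(N/M)^\ell$.*

*(ii) For fixed $2\le D<\infty$, in the regime (3),*
$$\frac D{1+(D-1)\alpha}\ \le\ \liminf V_D^{1/\ell}\ \le\ \limsup V_D^{1/\ell}\ \le\ \min\Big(D,\frac1\alpha\Big).$$
*In particular, $V_D^{1/\ell}\to D$ if $\alpha=0$.*

*Proof.* We have $\ell W\ge N-\ell$ and, for $M>\ell$, $\binom N\ell/\binom M\ell\le(N/(M-\ell))^\ell$. By Theorem 1(ii), the ratio of $V_\infty$ to $(N/M)^\ell$ lies between $(1-\ell/N)^\ell$ and $(1-\ell/M)^{-\ell}$. This proves (i).

Under (3) we have $n/\ell\to1$ and $nW/N\to1$, and also $\ell/M\to0$ if $\alpha>0$. Part (ii) now follows from Theorem 1(i). ∎

The two bases in (ii) differ by a factor of at most $2-\alpha$. For $\alpha>0$, both tend to $1/\alpha$ as $D\to\infty$.

**Corollary 1.** *Let $N\ge2\ell$ and $D\ge2$. If $V_D\le v$, then*
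$$\frac MN\ \ge\ 1-\frac\ell N-\frac{\log_2N+2\ln v}{\ell}.$$

*Proof.* We may assume that $\log_2N+2\ln v<\ell$. Since $V_2\le V_D$, we can apply Theorem 1(i) with $D=2$, for which $n\ge\ell-\log_2N>0$. The inequality $-\ln u\ge1-u$ gives $\ln v\ge(n-M/W)/2$. Hence $M\ge(N/\ell-1)(\ell-\log_2N-2\ln v)$. ∎

In the regime (3), a worst-case variance that is subexponential in $\ell$ thus requires the budget of Path-ZVA, including its leading constant. For a finite illustration, take $N=10^6$, $\ell=50$ and $D=10$. The full budget gives $V_D=1$. With half of it, Theorem 1 gives $V_D>10^{10}$.

Two features of the proof extend its scope. First, unbiasedness is used only through $\mathbb EX/\pi\to1$. Second, all failures in the example have order $1$, so the distances $d(s,x)$ and $d(x,g)$ depend neither on the labels nor on constant damping. The lower bounds therefore also hold for methods that obtain these distances at no cost.

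## 5. Are the Pre-factors to Blame?

The example of Section 4 has pre-factors of very different sizes. One may suspect that the difficulty disappears when the orders describe the probabilities accurately. We show that much of it remains.

Let $V_D^*$ be the value (1) for the subclass of $\mathcal C(N,\ell,D)$ in which every transition out of $s$ or an inner state, other than those to $t$, has probability $\epsilon$ or $\epsilon^2$.

**Theorem 3.** *Fix $2\le D<\infty$. In the regime (3):*

*(i) $\liminf\,(V_D^*)^{1/\ell}\ge De^{-D\alpha}$. In particular, $(V_D^*)^{1/\ell}\to D$ if $\alpha=0$.*

*(ii) If $\alpha<1$, then $\ln V_D^*\ge(1-o(1))\dfrac{(1-\alpha)^2\,\ell}{50\log_2N}$.*

*Proof of (i).* Use the tree and the layers of Theorem 1, noting that eventually $W>D$. All failures have probability $\epsilon$. One fixed state $z_n\in L_n$ has a failure leading to $g$, and the other states of $L_n$ have none.

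For $j<n$, choose $z_j\in L_j$ uniformly and independently. Given these choices, the states of $L_j$ independently receive as labels their sets of $D$ successors in $L_{j+1}$. The label of $z_j$ is uniform among the sets that contain $z_{j+1}$. Every other label is uniform among the sets that do not.

There is exactly one successful path. Conditions (b) and (c) of Lemma 3 therefore hold for $Z=\{z_1,\dots,z_{n-1}\}$, with damping by $\epsilon$ and no dependence on $K$.

For (a), we compare with the law $\Pr_0$ under which all labels are independent uniform $D$-element sets. Fix $z=(z_1,\dots,z_{n-1})$ and $A\supseteq Z$ with $|A|\le M$. Given $z$, the likelihood ratio of $\xi_A$ with respect to $\Pr_0$ is at most
$$(W/D)^{n-1}(1-D/W)^{-M}.$$
It is zero unless, for each $j<n$, the state $z_j$ is the only one in $A\cap L_j$ whose label contains $z_{j+1}$. For given $A$ and $\xi_A$, at most one $z$ has this property, as one sees by working backwards from $z_n$.

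Fix the seed of the procedure, so that the event that it reads exactly $A$ depends only on $\xi_A$. Each $z$ has probability $W^{-(n-1)}$. Summing over $z$ and $A$ gives (a) with $p=D^{-(n-1)}(1-D/W)^{-M}$. Hence $V_D^*\ge D^{n-1}(1-D/W)^M$. The claim follows because $n/\ell\to1$, $W\to\infty$ and $M/(\ell W)\to\alpha$. For $\alpha=0$, Lemma 2 gives the matching upper bound. ∎

*Proof of (ii).* Redefine
$$h=\lceil\log_2N\rceil,\qquad n=\Big\lfloor\frac{\ell}{2h+2}\Big\rfloor,\qquad W=\Big\lfloor\frac N{n(h+2)}\Big\rfloor-3 .$$
The chain consists of $n$ stages in series from $s$ to $g$, with all failures of probability $\epsilon$. A stage has three parts:

- a path of $2h+2$ transitions, the *lane*, from its entrance to the next entrance;
- a binary tree with $W$ leaves, all at depth $h$, whose root is a second successor of the entrance;
- for each leaf, a dead-end path of $h$ further states, which we call *tail* states.

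A stage needs at most $(2h+2)+(2W+h+1)+hW\le(h+2)(W+3)$ states, so there are at most $N$ inner states. Under (3) we have $nhW/N\to1$, and hence $\delta=1-M/(nhW)$ tends to $1-\alpha$. Put $\theta=\delta/2$.

Independently with probability $\theta$, a stage gets one extra failure. It leads from a uniformly chosen tail state to the lane state whose depth from the entrance is one greater. Let $\sigma_j=2$ if stage $j$ has such a transition, and $\sigma_j=1$ otherwise. Every resulting chain lies in our subclass, and
$$\pi=\epsilon^{n(2h+2)}\prod_{j=1}^n\sigma_j .$$

Take an estimator with budget $M$ and worst-case value $v<\infty$, and run it on this random chain. Let $\mathcal T$ consist of its seed and the inspected rows. Put $G=\{|I|\le M\}$ and
$$\rho=\frac{\mathbb E(\pi^{-1}\mid\mathcal T)^2}{\mathbb E(\pi^{-2}\mid\mathcal T)} .$$
Both $X$ and $G$ are determined by $\mathcal T$, so the Cauchy–Schwarz inequality gives
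$$\mathbb E[X/\pi;G]^2\le\mathbb E[X^2/\pi^2]\cdot\mathbb E[\rho;G].\tag{6}$$
There are finitely many possible chains. As $\epsilon\downarrow0$, the left-hand side therefore tends to $1$, and $\mathbb E[X^2/\pi^2]\le v+o(1)$.

Given $\mathcal T$, the stages remain independent. Thus $\rho=\prod_j\rho_j$, where $\rho_j$ is defined like $\rho$ with $\sigma_j$ in place of $\pi$. Let $\delta_j$ be the fraction of tail states of stage $j$ that were not inspected. If an extra transition was found in that stage, then $\rho_j=1$. Otherwise the conditional probability that one exists is
$$r=\frac{\theta\delta_j}{1-\theta+\theta\delta_j}\in[\theta\delta_j,\tfrac12],$$
and
$$\rho_j=\frac{(1-r/2)^2}{1-3r/4}=1-\frac{r(1-r)}{4-3r}\le1-\frac r5\le e^{-\theta\delta_j/5}.$$
In both cases $\rho_j\le\exp\big(\theta(\sigma_j-1-\delta_j)/5\big)$.

On $G$ we have $\sum_j\delta_j\ge n\delta=2n\theta$. The sum $\sum_j(\sigma_j-1)$ is binomial with parameters $n$ and $\theta$. Using $e^u-1\le1.2u$ for $0\le u\le0.1$, we find
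$$\mathbb E[\rho;G]\le\exp\Big(-\frac{2n\theta^2}5+n\theta\big(e^{\theta/5}-1\big)\Big)\le e^{-n\delta^2/25}.$$
By (6), $\ln v\ge n\delta^2/25$. Finally, $n\sim\ell/(2\log_2N)$. ∎

## 6. Systems with Few Component Types

The example of Section 4 has no geometry that an estimator could exploit. We now consider a familiar model that does, and find a much milder trade-off.

A system has $c\ge2$ component types and tolerates $\ell$ failed components. Its operational states are the vectors $x\in\mathbb Z_{\ge0}^c$ with $|x|=\sum_ix_i\le\ell$, and $s=0$. In each such state, every type $i$ has a failure of order $1$ with an arbitrary state-dependent pre-factor. It leads to $x+e_i$, or to $g$ if $|x|=\ell$. All other transitions are repairs, which lead to $t$ or to an inner state with fewer failed components. We treat $s$ like the other states. Conditioning on a first failure would only rescale $\pi$ by a known factor.

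Call this class $\mathcal K(c,\ell)$. Its dominant paths are the paths without repairs. All its inner states lie in $\Lambda$, so $N=\binom{\ell+c}c-1$, which is $\Theta(\ell^c)$ for fixed $c$.

**Theorem 4.** *Let $M\ge\ell$ and $R=(\ell^c/M)^{1/(c-1)}$. Then*
$$\ln V(\mathcal K(c,\ell),M)\le3cR .$$
*If $R\ge7c^2$, then also*
$$\ln V(\mathcal K(c,\ell),M)\ge\frac{R}{14c^2}.$$

*Proof.* Put $y=(M/\ell)^{1/(c-1)}\ge1$, so that $R=\ell/y$.

*Upper bound.* If $y<2$, use the walk of Section 3.2 restricted to failures. Lemma 1 gives $\ln V\le\ell\ln c\le2R\ln c\le3cR$.

Otherwise let $w=\lfloor y/2\rfloor\ge y/4$. Write a dominant path as $x^0,\dots,x^\ell,g$. Its *itinerary* is the array
$$\gamma^j_i=\lfloor x^{jw}_i/w\rfloor,\qquad1\le i<c,\quad0\le j\le\lfloor\ell/w\rfloor .$$
Here $\gamma^0=0$ and $\gamma^{j+1}-\gamma^j\in\{0,1\}^{c-1}$. Draw one of the $2^{(c-1)\lfloor\ell/w\rfloor}$ such arrays uniformly.

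For each $r=1,\dots,\ell$, put $j=\lfloor r/w\rfloor$. Inspect the states with $|x|=r$ and $w\gamma^j_i\le x_i<w\gamma^j_i+2w$ for all $i<c$. In total these are at most $\ell(2w)^{c-1}\le M$ states. They include the inner states of every dominant path with the chosen itinerary, and we return exactly those paths. Lemma 1 gives
$$\ln V\le(c-1)(\ell/w)\ln2\le3cR .$$

*Lower bound.* Let $b=\lceil6cy\rceil\le7cy$. Since $R\ge7c^2$, we have $cb\le\ell$. So $n=\lfloor\ell/(cb)\rfloor$ satisfies
$$n\ge\frac{\ell}{2cb}\ge\frac R{14c^2}\qquad\text{and}\qquad nb^c\ge\frac{\ell\,b^{c-1}}{2c}\ge3M .$$
Consider the boxes $B_j=\{x:(j-1)b<x_i\le jb\text{ for all }i\}$, for $j=1,\dots,n$. Label the states of each box with marks $u_x$ from an independent copy of the sequence of Lemma 4. Let $z_j$ have the largest mark in $B_j$, and let $Z=\{z_1,\dots,z_n\}$.

In $P_K$, each failure out of a box state $x$ has probability $\epsilon\exp(K^{u_x})$. All other failures have probability $\epsilon$, and all repairs lead to $t$. The class is closed under constant damping, so (c) of Lemma 3 holds.

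Let $\omega$ be a successful path that avoids $z_j$. Its box states outside $B_j$, together with $z_j$, are totally ordered coordinatewise. Some successful path $\omega'$ therefore visits all of them. Since all pre-factors are at least $1$,
$$\frac{\mathbb P(\omega')}{\mathbb P(\omega)}\ge\exp\Big(K^{u_{z_j}}-\sum_{x\in B_j\setminus\{z_j\}}K^{u_x}\Big)\longrightarrow\infty\qquad(K\to\infty).$$
There are finitely many paths, so (b) holds.

Finally, for $|A|\le M$, Lemma 4 gives
$$\Pr(Z\subseteq A\mid\xi_A)\le\prod_{j=1}^n\frac{(1+a)|A\cap B_j|}{b^c}\le\Big(\frac{(1+a)M}{nb^c}\Big)^n\le\Big(\frac{1+a}3\Big)^n .$$
Applying Lemma 3 and letting $a\downarrow0$ gives $V\ge3^n$. ∎

For fixed $c$ and $M=\alpha N\ge\ell$, we have $R=\Theta(\alpha^{-1/(c-1)})$. On this class, any fixed fraction of the pre-processing thus gives a relative error that is bounded uniformly in the redundancy. A fraction tending to zero does not.

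## 7. Conclusions

We have bounded how far the pre-processing of Path-ZVA can be reduced, for unbiased estimators that learn a chain without high-probability cycles from its rows. With unrestricted branching and $\ell^2=o(M)$, the optimal worst-case relative second moment is asymptotic to $(N/M)^\ell$. In the regime (3), omitting any fixed fraction of the states has an exponential cost even with binary branching. Larger savings have to come from structure in the model, and Section 6 quantifies them for one standard class.

Several questions remain. For finite $D$ and $0<\alpha<1$, we have located the base of the exponential only within a factor $2-\alpha$. We do not know whether the factor $\log N$ in Theorem 3(ii) is needed. Our lower bounds do not cover methods that can list predecessors or analyse a symbolic model description. It would also be of interest to find the corresponding trade-off when memory is limited instead of the number of inspected states.
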